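# Time–Space Trade-offs for Local Events in Manna-Pnueli Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manna-Pnueli games extend Emerson-Lei games by $d$ guarantee and safety events, called local events. They can be solved through a DAG of $2^d$ Emerson-Lei games, which makes the cost of local events exponential rather than factorial. We ask how much working space this saving needs. Let $r\to\infty$ with $r=o(d)$. With room for $\binom dr$ winning regions, we show that it suffices to solve $((1+o(1))\,d/(\mathrm er))^d$ Emerson-Lei games. We then prove, without complexity assumptions, that this many steps are necessary for every solver that stores $\binom dr$ bits and accesses the transitions only through the controllable predecessor operator. For such solvers, on games with polynomially many states and no Emerson-Lei events, this determines the trade-off, including the constant $\mathrm e$. For unrestricted algorithms on explicit arenas we obtain a conditional bound: time $2^{o(d\log d)}n^{O(1)}$ on $n$ nodes in polynomial space would speed up Savitch's simulation of nondeterministic linear space.

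## 1 Introduction

The subject of this paper is the working space needed to solve Manna-Pnueli games quickly.

The logics LTL$_f$+ and PPLTL+ combine guarantee, safety, recurrence and persistence properties (Aminof et al. 2025). Hausmann et al. (2025) reduce synthesis for these logics to *Manna-Pnueli (MP) games*. An MP objective has $k$ Emerson-Lei (EL) events, which are evaluated in the limit, and $d$ local events, which are settled by a single occurrence or violation. Their algorithm solves one EL game for each set of local events, bottom-up along a DAG, in time $O(k!\,n^{k+2}\,2^d)$ on $n$ nodes. Treating the local events as EL events gives a bound that is factorial in $d$ instead.

Related work improves the EL solver (Hausmann, Jurdziński and Piterman 2026) and treats purely local objectives through products of weak automata (De Giacomo et al. 2026). For conjunctions of guarantees, known as generalised reachability, the exponent can be lowered to the number of non-singleton targets (Bose et al. 2025). All single-exponential algorithms known to us take exponential space in the worst case. Fijalkow and Horn (2010) prove both a PSPACE bound and a $2^d n^{O(1)}$ time bound for generalised reachability, but with different algorithms.

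Can one algorithm achieve both? Many dynamic programs over subsets can dispense with their tables, by inclusion–exclusion (Karp 1982) or by divide and conquer (Gurevich and Shelah 1987). We show that symbolic solvers for MP games cannot. In polynomial space, local events are factorially expensive again, and single-exponential time requires exponential space.

By a symbolic solver we mean one that uses the controllable predecessor operator as a black box, in the spirit of Arnold, Niwiński and Parys (2021). Earlier work on symbolic graph algorithms gives polynomial lower bounds (Chatterjee et al. 2018) and algorithms that trade time for space (Chatterjee et al. 2021). We know of no earlier time–space lower bound for MP or generalised reachability games.

Our contributions are these.

- We give an algorithm that stores at most $\binom dr$ winning regions and solves at most $d!/((1-\varepsilon)r)^d$ EL games, when $r$ and $d/r$ are large (Theorem 1).
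- We prove that symbolic solvers with $\binom dr$ bits need $d!/((1+\varepsilon)(r+2))^d$ steps, when $d/r$ is large (Theorem 2). This holds for randomised solvers, even if each step processes all $2^d$ subgames at once.
- For solvers that process one set of states per step, we show that $k\le d$ EL events multiply this lower bound by $(k!)^{1-o(1)}$ (also Theorem 2).
- For arbitrary polynomial-space algorithms on explicit arenas, we exclude time $2^{o(d\log d)}n^{O(1)}$ unless Savitch's simulation can be sped up (Theorem 3 and Corollary 2).

Several techniques are borrowed. The encoding argument for random tables comes from cryptographic pebbling (Dwork, Naor and Wee 2005; Dziembowski, Kazana and Wichs 2011; Alwen and Serbinenko 2015). Splitting a run into nested intervals is a classical pebbling method (Lengauer and Tarjan 1982). Our EL gadget adapts ideas of Dziembowski, Jurdziński and Walukiewicz (1997) and Casares et al. (2024). Section 5 uses write-once memory codes (Rivest and Shamir 1982).

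## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $U-a$ and $U+a$ for removing and adding an element.

**MP games.** The *system* and the *environment* move a token forever along the edges of a finite arena. Each node $v$ carries a set $\gamma(v)$ of events. The system's objective $\varphi$ is a positive Boolean formula over atoms $\mathsf{GF}\,a$, $\mathsf{FG}\,a$, $\mathsf F\,a$ and $\mathsf G\,a$, where distinct atoms use distinct events. The events of $\mathsf F$- and $\mathsf G$-atoms are *local*, and we identify them with $[d]$. The others are *EL events*. An *EL game* has no local events. A *generalised reachability game* has the objective $\bigwedge_{a\in[d]}\mathsf F\,a$.

**The DAG of subgames.** A node *resolves* an $\mathsf F$-event if it carries it, and a $\mathsf G$-event if it does not. Let $U\subseteq[d]$ be a set of *pending* events. Obtain $\varphi^U$ from $\varphi$ by replacing $\mathsf F\,a$ with $\top$ and $\mathsf G\,a$ with $\bot$ for all $a\notin U$. Let $W_U$ be the system's winning region for $\varphi^U$, so that $W_{[d]}$ solves the game. The following restates the decomposition of Hausmann et al. (2025).

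**Lemma 1.** *Given the regions $W_{U-a}$ for $a\in U$, one obtains $W_U$ by solving one EL game on the same arena, with some nodes marked as won or lost.*

*Proof.* If $v$ resolves some $a\in U$, then $\varphi^U$ and $\varphi^{U-a}$ agree on plays from $v$, so we mark $v$ according to $W_{U-a}$. A finite prefix of unmarked nodes does not affect $\varphi^U$. On plays that avoid marked nodes forever, the remaining $\mathsf F$-atoms are false and the remaining $\mathsf G$-atoms are true, which leaves an EL formula. ∎

**Symbolic solvers.** In synthesis, the arena is induced by a deterministic transition system with $n$ labelled states $Q$, initial state $\iota$ and transition function $\delta$. In each round the system chooses $x\in2^X$ and then the environment chooses $y\in2^Y$. The objective is evaluated on the sequence of states, and Lemma 1 holds with states in place of nodes. Put
$$\mathsf{Cpre}(Z)=\{q\in Q\mid \exists x\,\forall y.\ \delta(q,x\cup y)\in Z\}.$$

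**Definition 1.** Fix $Q,\iota,\gamma,\varphi$. A *symbolic solver* with $M\ge n$ bits, $T$ steps and width $\lambda\le2^d$ has an $M$-bit store with fixed initial content. In each step it chooses $\lambda$ subsets of $Q$, as an arbitrary function of the step number and the store. It receives their images under $\mathsf{Cpre}$, and updates the store by an arbitrary function of the step number, the store and these images. The final store determines a verdict on who wins from $\iota$. The solver may be drawn at random, and must be correct with probability at least $2/3$ for every $X,Y,\delta$.

Computation within a step is free, and the description of $\delta$ does not count towards $M$. Width $2^d$ covers one application of $\mathsf{Cpre}$ in the arena $Q\times2^{[d]}$ that records the local events. The model thus includes the EL-based and MP-based fixpoint computations of Hausmann et al. (2025), and combinations of them. Here $M$ bounds the size of the BDDs or other data kept between steps.

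**Two classical facts.** The *shadow* $\partial\mathcal F$ of a family of $j$-sets consists of the $(j-1)$-subsets of its members. By the Kruskal–Katona theorem in the form of Lovász (1979), if $|\mathcal F|=\binom xj$ for a real $x\ge j$, then $|\partial\mathcal F|\ge\binom x{j-1}$.

A *Rabin objective* is a disjunction of conditions "visit $A$ infinitely often and $B$ finitely often". Whenever the system wins a finite game with such an objective, it has a positional winning strategy (see Zielonka 1998).

## 3 Solution of MP Games in Bounded Space

Plain recursion on Lemma 1 stores $O(d^2)$ regions and solves at most $\mathrm e\cdot d!$ EL games. To profit from more space, we compute regions in batches that overlap as little as possible. The batches are selected by a Turán system (see Sidorenko 1997). The supplement contains a proof of the standard bound that we need.

**Lemma 2.** *Let $2\le p<s\le|P|$. There is a family $\mathcal C_P$ of at most $10s^2\binom{|P|}p/\binom sp$ subsets of $P$ of size $p$ such that every $s$-subset of $P$ contains one of them.*

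Fix $b\ge1$ and $p\ge2$ with $s=b+p\le d$. For $P\subseteq[d]$ with $|P|\ge b$, the procedure $\mathsf{Batch}(P)$ returns the regions $W_{P\setminus A}$ for all $A\subseteq P$ with $|A|\le b$.

**Step 1.** If $|P|<s$, compute $W_U$ for all $U\subseteq P$ in order of size, and return.

**Step 2.** Otherwise call $\mathsf{Batch}(P\setminus C)$ for each $C\in\mathcal C_P$. Keep one copy of each region $W_{P\setminus A}$ with $|A|=s$.

**Step 3.** Use Lemma 1 to compute $W_{P\setminus A}$ for $|A|=s-1,\dots,0$, and return.

Step 2 obtains all regions with $|A|=s$, because each such $A$ contains some $C\in\mathcal C_P$ and then $|A\setminus C|=b$. Hence $\mathsf{Batch}([d])$ solves the game.

**Lemma 3.** *Let $B=\sum_{i\le s}\binom di$. The call $\mathsf{Batch}([d])$ stores at most $dB$ regions and solves at most $dB\,\mathrm e^b(10s^2)^{d/p}\,d!/b^d$ EL games.*

*Proof.* Each call itself holds at most $B$ regions and solves at most $B$ games. There are at most $d$ recursion levels, and calls at depth $i$ have $|P|=d-ip$. Since $p!\binom sp\ge b^p$, the number of calls at depth $i$ is at most
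$$(10s^2)^i\frac{d!}{(d-ip)!\,b^{ip}}=(10s^2)^i\,\frac{d!}{b^d}\cdot\frac{b^{d-ip}}{(d-ip)!}\le(10s^2)^{d/p}\,\frac{d!}{b^d}\,\mathrm e^b.\qquad∎$$

Taking $b$ slightly below $r$ and $p=\lceil\sqrt r\rceil$ gives the following. The estimates are in the supplement.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\rho_0$ such that, for all integers $r\ge\rho_0$ and $d\ge\rho_0r$, the winning region of an MP game with $d$ local events can be computed by solving at most*
$$\frac{d!}{((1-\varepsilon)r)^d}$$
*EL games as in Lemma 1, while storing at most $\binom dr/d^8$ regions outside the EL solver.*

**Remark 1.** The schedule does not depend on the game. The families $\mathcal C_P$ depend only on $|P|$, $p$ and $s$, up to renaming, and can be found by sampling and checking in expected time polynomial in $dB$.

## 4 Lower Bounds via Random Tables

Fix a large $d$ and $0\le k\le d$. Let $K_k$ be the maximum of $(mc)!/(c!)^m$ over integers $m\ge0$ and $c\ge1$ with $m(c+1)\le k$. Taking $c=\lceil\log k\rceil$ and $m=\lfloor k/(c+1)\rfloor$ gives $K_k\ge(m/\mathrm e)^{mc}$, so $K_k=(k!)^{1-o(1)}$.

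Fix $m,c$ attaining $K=K_k$, and put $\kappa=d^2$ and $w=5\kappa$. On a first reading one may take $k=0$. Then $K=1$, and the helper states below disappear.

**Tables.** A *key* is a map $\pi:[mc]\to[m]$ that takes each value $c$ times, so there are $K$ keys. A *tuple of level* $j\ge1$ has the form $x=(U,(x_a)_{a\in U})$, where $U\subseteq[d]$, $|U|=j$ and $x_a\in\{0,1\}^w$. Two tables assign to each tuple $x$ a string $H(x)\in\{0,1\}^w$ and a key $\Pi(x)$. They define a label for every set:
$$\ell_\emptyset=1^w,\qquad x_U=(U,(\ell_{U-a})_{a\in U}),\qquad \ell_U=H(x_U)\quad(U\ne\emptyset).$$
A *probe* is a pair $(x,\pi)$ of a tuple and a key. It is *successful* if $\pi=\Pi(x)$. Its *answer* is $H(x)$ in that case, and $\bot$ otherwise.

**States and objective.** The *main states* are $\iota=(d,-,1,1)$ and all $(j,a,i,b)$ with $0\le j<d$, $a\in[d]$, $i\in[w]$ and $b\in\{0,1\}$. We call $j$ the level. Such a state asserts that bit $i$ of the label of the pending set is $b$.

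The state $(j,a,i,b)$ carries the local event $a$, unless $j=0$ and $b=0$. The state $\iota$ carries no local event. States of level $0$ are sinks.

The EL events are $g_t$ for $t\in[m]$ and $f_e$ for $e\in[mc]$. Main states carry every $f_e$ and no $g_t$. Each main state $q$ of positive level has *helpers* $(q,t,e)$, which lead straight back to $q$. The helper $(q,t,e)$ carries exactly $g_t$ and the events $f_{e'}$ with $e'\ne e$. In total there are $n\le(10d^4+1)(d^2+1)\le d^7$ states. The objective is
$$\varphi=\Big(\bigwedge_{a\in[d]}\mathsf F\,a\Big)\vee\psi,\qquad \psi=\bigvee_{t\in[m]}\ \bigvee_{E\subseteq[mc],\,|E|=tc}\Big(\mathsf{GF}\,g_t\wedge\bigwedge_{e\notin E}\mathsf{FG}\,f_e\Big).$$
Note that $\psi$ is a Rabin objective.

**Moves.** Let $q=(j,\cdot,i,b)$ with $j\ge1$. For a probe $z=((U,(x_a)_a),\pi)$ of level $j$, put
$$Z_q(z)=\{(j-1,a,i',x_a[i'])\mid a\in U,\ i'\in[w]\}\cup\{(q,\pi(e),e)\mid e\in[mc]\}.$$
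At $q$, the system offers a set of one of the following forms, and the environment picks the next state from it:

1. $Z_q(x,\Pi(x))$, where $x$ has level $j$ and $H(x)[i]=b$;
2. $Z_q(z)\cup Z_q(z')$, where $z\ne z'$ are probes of level $j$.

Encoding these choices by propositions yields a transition function $\delta$. Only $\delta$ depends on the tables.

**Lemma 4.** *The system wins from $\iota$ if and only if $\ell_{[d]}[1]=1$.*

*Sketch.* By induction on the level, the system wins exactly when the current assertion is true. The environment punishes a wrong tuple by descending, and two different keys by cycling through helpers. The full proof is in the supplement.

The purpose of the second form is to stop a solver from learning about many tuples through one large set.

**Lemma 5.** *Each $Z\subseteq Q$ determines, independently of the tables, a list of at most $n$ probes whose answers determine $\mathsf{Cpre}(Z)$.*

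*Proof.* For sinks and helpers, membership in $\mathsf{Cpre}(Z)$ does not depend on the tables. For any other state $q$, count the probes $z$ with $Z_q(z)\subseteq Z$. If there is none, then $q\notin\mathsf{Cpre}(Z)$. If there are at least two, then $q\in\mathsf{Cpre}(Z)$. If there is exactly one, its answer decides. ∎

**Runs of a solver.** Draw all table entries independently and uniformly. By averaging, we may fix a deterministic solver that is correct with probability at least $2/3$. We may assume $T\le K\cdot d!$, as otherwise the bound of Theorem 2 below already holds. By Lemma 5, each step amounts to a list of at most $N=n\lambda$ probes, chosen before any of them is answered.

*Time* $\tau$ is the moment after step $\tau$. A step *hits* a nonempty set $U$ if it contains the probe $(x_U,\Pi(x_U))$. A nonempty set $U$ is *carried at time* $\tau$ if some step $\tau'>\tau$ hits a set $U+a$ with $a\notin U$, while none of the steps $\tau+1,\dots,\tau'-1$ hits $U$.

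**Lemma 6.** *For large $d$, there are tables on which the run has the following properties.*

- *(a) Some step hits $[d]$.*
- *(b) No set is carried at time $0$, and fewer than $M$ sets are carried at any time.*
- *(c) Every interval of steps that hits $M$ distinct sets contains at least $K/N$ steps.*

*Sketch.* Without a hit on $[d]$, the verdict is a guess. Many carried labels, or many quickly found keys, would let us predict more table entries than an $M$-bit store can describe. The full proof is in the supplement.

**Lemma 7.** *Let $R\ge1$ and $J$ be integers with $M\le\binom JR$ and $3(R+1)\le J\le d-R$. A run with properties (a)–(c) satisfies*
$$T\ge\max\{1,K/N\}\prod_{j=J+1}^{d-R}\Big(\frac j{R+1}-3\Big).$$

*Proof.* For $j\ge J$ put $\alpha_j=j/(R+1)\ge3$. Let $\mathcal F$ be a nonempty family of at most $M$ sets of size $j$. As $M\le\binom{j+R}j$, we have $|\mathcal F|=\binom xj$ with $j\le x\le j+R$. Kruskal–Katona gives
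$$|\partial\mathcal F|\ge\frac j{x-j+1}|\mathcal F|\ge\alpha_j|\mathcal F|.\tag{1}$$

The shadow of the $j$-sets hit in a single step $\tau$ is carried at time $\tau-1$. By (b) and (1), a single step therefore hits fewer than $M/\alpha_j$ sets of size $j$.

Call an interval of steps *$j$-full* if it hits at least $M$ distinct $j$-sets. Since $[d]$ is hit and nothing is carried at time $0$, downward induction shows that every nonempty set is hit. As $\binom dR\ge M$, the whole run is $(d-R)$-full.

Let $I$ be a $j$-full interval that starts at step $\tau+1$, where $j>J$. Take $M$ of the $j$-sets that it hits. Each member of their shadow is hit in $I$ or carried at time $\tau$. By (1) and (b), $I$ hits at least $(\alpha_j-1)M$ distinct $(j-1)$-sets.

Cut $I$ from left to right, closing a piece as soon as it is $(j-1)$-full. Each closed piece hits fewer than $M+M/\alpha_{j-1}$ distinct $(j-1)$-sets, and the remainder hits fewer than $M$. Since $\alpha_{j-1}\ge\alpha_j-1$, the number of closed pieces is at least
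$$\frac{\alpha_j-2}{1+1/\alpha_{j-1}}\ge\frac{(\alpha_j-2)(\alpha_j-1)}{\alpha_j}\ge\alpha_j-3.$$
Iterating gives at least $\prod_{j=J+1}^{d-R}(\alpha_j-3)$ disjoint $J$-full intervals. By (c), each has at least $\max\{1,K/N\}$ steps. ∎

We take $R$ slightly above $r$, and $J$ a small fraction of $d$. The estimates in the supplement then give the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $\rho_0$ such that the following holds for all integers $r\ge1$, $d\ge\rho_0r$ and $0\le k\le d$. There are a labelled set of at most $d^7$ states and an MP objective, with $d$ local events and at most $k$ EL events, for which every symbolic solver of width $\lambda$ with at most $\binom dr$ bits needs*
$$T\ge\max\{1,K_k/\lambda\}\cdot\frac{d!}{((1+\varepsilon)(r+2))^d}$$
*steps. For $k=0$ the objective is generalised reachability.*

Taking $r$ constant, polynomial space forces $d!/2^{O(d)}$ steps. Taking $r$ to be a small fraction of $d$, a symbolic solver with $2^{O(d)}$ steps needs $2^{\Omega(d)}$ bits.

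**Corollary 1.** *Let $r\to\infty$ with $r=o(d)$. For MP games with $d$ local events, no EL events and at most $d^7$ states, the optimal worst-case number of steps of a symbolic solver with $\binom dr$ bits is*
$$\Big((1+o(1))\,\frac d{\mathrm e\,r}\Big)^d,$$
*for every width between $1$ and $2^d$.*

*Proof.* Without EL events, each subgame of Lemma 1 is a safety or reachability game. It is solved by $n$ applications of $\mathsf{Cpre}$ with one additional region. The algorithm of Theorem 1 is thus a solver of width $1$ with at most $\binom dr/d+d^7\le\binom dr$ bits. Theorem 2 gives the lower bound, and $d!=((1+o(1))d/\mathrm e)^d$. ∎

## 5 Lower Bounds via Write-Once Memory

The transition functions of Section 4 have exponentially long descriptions. We now turn to small explicit arenas, which an algorithm may inspect freely. The idea is that each local event, although it is resolved only once, can record $\Omega(\log d)$ moves of another game.

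A *circuit game* with $s$ latches and horizon $h$, given in unary, is specified by a circuit computing a map $\{0,1\}^s\times\{0,1\}\to\{0,1\}^s$. Starting from state $0^s$, the players alternately choose bits, $h$ in total, and each bit updates the state through the circuit. The system wins if the final state begins with $1$. Assume $2s\le h\le2^s$. We build a generalised reachability game, writing $L$ for the set of events seen so far.

**Step 1 (registers).** Put $w=\lceil\log_2(h/s)\rceil+1$. Take three $s$-bit registers $u,u',y$, each divided into $\lceil s/w\rceil$ words of $w$ bits. Each word $\beta$ has two *halves* of events, $(\beta,0,g)$ and $(\beta,1,g)$ for $g\in\{0,1\}^w$. Since $2^w<4h/s$ and $w\le s+1$, the number of events is
$$d=6\lceil s/w\rceil2^w=O(h/\log(h/s)).$$

The *value* of $\beta$ is the XOR of the last components of its events in $L$. To *write* to $\beta$, the system visits one event of its choice from each half.

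Suppose that fewer than $2^{w-1}$ events of each half have been seen. For any $\Delta$, fewer than $2^w$ strings $g$ have $(\beta,0,g)\in L$ or $(\beta,1,g\oplus\Delta)\in L$. Hence the system can give $\beta$ any value, using two fresh events.

**Step 2 (tests).** The gadget $\mathsf{Fill}_i$ lets the system visit $i$ events of its choice, and then ends in a sink without events. The system wins it exactly when $|L|\ge d-i$.

Let $C$ be a circuit in negation normal form over the statements $a\in L$, and let $c<d$. In the gadget $\mathsf{Test}(C,c)$, the environment moves either to $\mathsf{Fill}_{d-c}$ or to the output gate of $C$. The system owns the disjunctions and the environment owns the conjunctions. The literal $a\in L$ is a sink carrying all events except $a$, as in Fijalkow and Horn (2010). The literal $a\notin L$ is a node carrying $a$, followed by $\mathsf{Fill}_{d-c-1}$.

If $|L|<c$, the environment wins through $\mathsf{Fill}_{d-c}$. If $|L|=c$, the system wins that branch, and it wins a literal exactly when the literal is true. So for $|L|\le c$, the system wins the test if and only if $|L|=c$ and $C$ holds.

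**Step 3 (simulation).** Divide the $h$ moves into $\lceil h/s\rceil\le2^{w-1}$ phases of at most $s$ moves. At the start of a phase, $u$ holds the state. The moves of the phase are played in groups of $w$, the last possibly shorter, with one word of $y$ for each group.

The players choose the bits of a group by walking down a binary tree. At the leaf, the system writes to the corresponding word. The environment may then demand a test that the word holds the chosen bits. Otherwise the branches merge and the play continues.

After the last group, the system writes to every word of $u'$. The environment may demand a test that $u'$ results from $u$ by the moves in $y$. Then $u$ and $u'$ exchange roles. After the last phase, a compulsory test checks that the state begins with $1$.

In each test, $c$ is twice the number of preceding writes, which is the same on all paths to that test. Each word is written at most once per phase. Hence $c\le d/2$, and the hypothesis of Step 1 holds at every write.

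**Theorem 3.** *A circuit game with $2s\le h\le2^s$ can be transformed in polynomial time into a generalised reachability game with the same winner, an explicit arena, and $O(h/\log(h/s))$ events.*

*Proof.* As $2^w<4h$, all parts of the construction have polynomial size. If the system wins the circuit game, it follows its strategy and writes correct values with fresh events, so it passes every test. If the environment wins the circuit game, it follows its strategy and demands the first test whose circuit is false. If no optional test is false, the registers track the circuit game, since a write affects only its own word. The final test is then false. ∎

**Corollary 2.** *Each of the following assumptions implies that every language in nondeterministic linear space is decidable, on inputs of length $m$, simultaneously in polynomial space and time $2^{o(m^2)}$.*

1. *Generalised reachability games with $n$ nodes and $d$ events can be decided in polynomial space and time $2^{o(d\log d)}n^{O(1)}$.*
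2. *These games reduce in polynomial time to EL games with $o(d)$ events.*

*Proof.* View the recursion of Savitch (1970) as a game. The system claims that one configuration reaches another within $2^i$ steps, and names a midpoint. The environment chooses a half. There are $O(m)$ rounds of $O(m)$ bits, and the state consists of three configurations and some counters. With dummy moves, this is a polynomial-size circuit game with $s=\Theta(m)$ and $h=\Theta(m^2)$. Theorem 3 gives $n=m^{O(1)}$ and $d=O(m^2/\log m)$, which proves the first implication.

Under the second assumption, we obtain an EL game with $n'=m^{O(1)}$ nodes and $k=o(m^2/\log m)$ events. The recursive algorithm of McNaughton (1993) solves it in polynomial space and time $k!\,(n')^{O(k)}m^{O(1)}=2^{o(m^2)}$. ∎

**Remark 2.** Savitch's simulation takes time $2^{O(m^2)}$, and we know of no asymptotic improvement of this exponent in polynomial space. The corresponding improvement for graph reachability is impossible in the restricted NNJAG model (Edmonds, Poon and Achlioptas 1999).

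## 6 Discussion

For symbolic solvers, the gain from $d!$ to $2^d$ achieved by the DAG construction is paid for in space, and Corollary 1 gives the rate of exchange. Hausmann et al. (2025) suggest dividing the local events between the DAG and the EL solver. This may well help in practice, but every such division is subject to Theorem 2 in the worst case. Their result that local events add no cost on arenas that already record them is consistent with ours, since the factor $2^d$ is then part of the arena size.

The trade-off is sharp only in the black-box model, without EL events, and for $r\to\infty$ with $r=o(d)$. We leave open its exact form for $r=\Theta(d)$ and the exact joint dependence on $k$ and $d$.

## Supplement to "Solution of MP Games in Bounded Space"

**Full proof of Lemma 2.** Put $\beta=\binom sp$ and $L=p^2\beta$, so that $\ln L\le2s$. Colour the elements of $P$ independently and uniformly with $L$ colours. Select each $p$-set of colours independently with probability $\min\{1,(s\ln L+2)/\beta\}$. Let $\mathcal C_P$ consist of the $p$-subsets of $P$ that repeat a colour or whose colour set is selected.

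With probability at least $1-\mathrm e^{-2}$, every $s$-set of colours contains a selected set. In that case every $s$-subset of $P$ contains a member of $\mathcal C_P$: either it has $s$ distinct colours, or it repeats a colour and we use $p\ge2$.

A given $p$-set repeats a colour with probability at most $1/(2\beta)$. The expected size of $\mathcal C_P$ is therefore at most $(2s^2+3)\binom{|P|}p/\beta\le3s^2\binom{|P|}p/\beta$. By Markov's inequality, the claimed size is exceeded with probability at most $3/10$. Both requirements hold with probability greater than $1/2$. ∎

**Full proof of Theorem 1.** Put $\rho=d/r$, $b=\lceil(1-\varepsilon/2)r\rceil$ and $p=\lceil\sqrt r\rceil$. For large $\rho_0$ we have $s\le(1-\varepsilon/4)r$, and $\binom d{i+1}/\binom di\ge\rho-1\ge2$ for $i<r$. Hence
$$B\le2\binom ds\le2\binom dr(\rho-1)^{-\varepsilon r/4}.$$
Also $(\rho-1)^{\varepsilon r/4}\ge(\rho-1)^{18}\,2^{\varepsilon r/4-18}\ge2\rho^9r^9=2d^9$. This gives $dB\le\binom dr/d^8$.

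By Lemma 3 and $\binom dr\le(\mathrm e\rho)^r$, the number of games is at most
$$\Big((\mathrm e^2\rho)^{1/\rho}\,(10r^2)^{1/\sqrt r}\Big)^d\,\frac{d!}{((1-\varepsilon/2)r)^d}.$$
The base of the first factor tends to $1$ as $\rho,r\to\infty$. For large $\rho_0$ it is at most $(1-\varepsilon/2)/(1-\varepsilon)$. ∎

## Supplement to "Lower Bounds via Random Tables"

**Full proof of Lemma 4.** Consider a finite play from $\iota$ that ends in a main state $q=(j,\cdot,i,b)$. Let $U$ be the set of local events not seen up to and including $q$. Each level below $d$ contributes at most one event, so $|U|\ge j$. Call the play *truthful* if $|U|=j$ and $\ell_U[i]=b$. We show by induction on $j$ that the system wins from the play if and only if it is truthful. The lemma is the case $q=\iota$.

For $j=0$ the play stays in a sink and violates $\psi$, so the system wins exactly when $U=\emptyset$. This forces $b=1$, since otherwise at most $d-1$ events have been seen. As $\ell_\emptyset=1^w$, the claim follows.

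Let $j\ge1$. A move to $(j-1,a,i',b')$ yields a truthful play exactly when $|U|=j$, $a\in U$ and $\ell_{U-a}[i']=b'$. (For $j=1$ and $b'=0$, both conditions fail.) Hence all main states in $Z_q(x,\pi)$ yield truthful plays if and only if $|U|=j$ and $x=x_U$.

Suppose that the play is truthful. With $\pi=\Pi(x_U)$, the system can offer $Z_q(x_U,\pi)$ at every visit to $q$. If the environment ever descends, the system wins by induction. Otherwise let $t$ be largest such that $g_t$ occurs infinitely often. Then $t$ and $E=\pi^{-1}([t])$ witness $\psi$.

Suppose that the play is not truthful, but the system wins. Restrict the game to $q$ and its helpers, marking the states of level $j-1$ as won or lost according to the induction hypothesis. Since $U\ne\emptyset$, this is a Rabin game. The system therefore wins by always offering the same set, and all main states in that set yield truthful plays. So $|U|=j$, and the set is built from the tuple $x_U$ alone.

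As $H(x_U)[i]\ne b$, the set must be $Z_q(x_U,\pi)\cup Z_q(x_U,\pi')$ with $\pi\ne\pi'$. Choose $t$ with $\pi^{-1}([t])\ne\pi'^{-1}([t])$. Let the environment cycle through all offered helpers $(q,t',e)$ with $t'\le t$. More than $tc$ events $f_e$ then fail infinitely often, and only events $g_{t'}$ with $t'\le t$ recur. Thus $\psi$ fails while $U$ stays pending, a contradiction. ∎

**Full proof of Lemma 6.** We show that (a) has probability at least $1/3$, and that (b) and (c) fail with probability $o(1)$. A *position* consists of a step number and an index in that step's list of probes. For large $d$ we have $(T+1)(N+1)\le2^\kappa$ and $2^d\le2^\kappa$. Also $M\ge n\ge\kappa$.

*(a)* The tuple $x_{[d]}$ is determined by entries of $H$ of level below $d$. Fix all table entries except $H(x_{[d]})$. The run does not depend on this entry until $[d]$ is hit, so whether a hit occurs is now determined. If none occurs, then by Lemma 4 the verdict is correct with probability $1/2$. The probability $\theta$ of a hit thus satisfies $\theta+(1-\theta)/2\ge2/3$, so $\theta\ge1/3$.

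*(b)* Fix $\Pi$. Suppose that a family $\mathcal U$ of $u$ sets is carried at time $\tau$. Form a *hint* consisting of $\tau$, the store at time $\tau$, and three items for each $U\in\mathcal U$:

- the set $U$;
- the position of a hit on some $U+a$ that witnesses that $U$ is carried;
- the position of the first hit on $U$ after time $\tau$, or a mark that there is none.

There are at most $2^{\kappa+M+3\kappa u}$ hints.

A decoder, given the hint and look-up access to $H$, replays the run from time $\tau$. In each step it first lists the probes. At a witness position for $U$ it reads off $\ell_U$, which is component $a$ of $x_{U+a}$. At a first-hit position for $U$ it records $x_U$.

Only then does the decoder answer the probes of the step. Unsuccessful probes need no look-up. A successful probe with a recorded tuple $x_U$ is answered with $\ell_U$. This label is known, because the first hit on $U$ does not come in an earlier step than its witness. All other successful probes are answered by look-up.

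After the replay, the decoder knows $\ell_U$ for every $U\in\mathcal U$. It computes all $x_V$ and $\ell_V$ in order of $|V|$, looking up $H(x_V)$ only for $V\notin\mathcal U$. It thereby outputs $u$ correct entries $(x_U,H(x_U))$ at distinct tuples, none of which it has looked up.

For any fixed hint, the decoder achieves this with probability at most $2^{-uw}=2^{-5\kappa u}$. With $u=M$, a union bound over the hints gives failure probability at most $2^{\kappa+M-2\kappa M}=o(1)$. At time $0$, the time and the store need not be specified, and $u=1$ gives at most $2^{-2\kappa}$.

*(c)* Fix $H$, a time $\tau$ and a store content, and run the solver from there. Call a successful probe a *discovery* if it does not repeat an earlier probe of this run. Distinct discoveries have distinct tuples. An interval that violates (c) has fewer than $K$ probes. It therefore yields such a run with $M$ discoveries among its first $K$ probes.

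Fix $M$ of the first $K$ probe indices. Simulate the run, treating the probes at these indices and their repetitions as successful, and all others as unsuccessful. The simulation does not use $\Pi$, so it yields $M$ fixed probes. If the chosen indices are those of the first $M$ discoveries, the simulation is faithful up to the last of them. The $M$ fixed probes then have distinct tuples and are all successful. This has probability at most $K^{-M}$ over $\Pi$.

A union bound over times, store contents and indices gives failure probability at most
$$2^{\kappa+M}\binom KM K^{-M}\le\frac{4^M}{M!}=o(1).\qquad∎$$

**Full proof of Theorem 2.** Choose $\eta$ with $(1+\eta)^3=1+\varepsilon$. Put $\rho=d/r$, $R=\lceil(1+\eta)r\rceil\le2r$ and $J=\lceil d/\ln^2\rho\rceil$. All estimates below hold for large $\rho_0$, which also makes $d$ large.

We have $3(R+1)\le J\le d-R$ and $J/R\ge\rho/(2\ln^2\rho)\ge(\mathrm e\rho)^{1/(1+\eta)}$. Hence
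$$\binom JR\ge(J/R)^R\ge(\mathrm e\rho)^r\ge\binom dr\ge M,$$
and Lemma 7 applies to the tables of Lemma 6.

Write $d!/(R+1)^d$ as the product of the factors $i/(R+1)$ for $i\in[d]$. The product in Lemma 7 consists of all but $J+R$ of these factors. Each omitted factor is at most $\rho$, and
$$(J+R)\ln\rho\le d\Big(\frac1{\ln\rho}+\frac{3\ln\rho}\rho\Big)\le d\ln(1+\eta).$$
Moreover $R+1\le(1+\eta)(r+2)$, and $\max\{1,K/N\}\ge\max\{1,K/\lambda\}/n$ with $n\le d^7\le(1+\eta)^d$. Together these give
$$T\ge\max\{1,K/\lambda\}\cdot\frac{d!}{((1+\eta)^3(r+2))^d},$$
as claimed. ∎
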